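# How often does adaptation have a cost in circular deconvolution with super smooth errors?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a square integrable density $g$ on the circle from independent observations $Z_i=X_i+\varepsilon_i$. The error density is known, with Fourier coefficients of exact order $|j|^{-\gamma}\exp(-B|j|^\delta)$, $\delta>0$. Fix $K>1$, and call a sample size $n$ exceptional if the integrated quadratic risk exceeds $K$ times that of the best projection estimator. We minimize over all estimators the worst case, in $g$, of the sum of $1/n$ over exceptional $n\le N$. This minimum is bounded for $\delta<1/2$ and $O(\ln\ln N)$ for $\delta=1/2$. It has exact order $(\ln N)^{2-1/\delta}$ for $1/2<\delta\le1$, and is asymptotic to $(1-1/\delta)(\ln N/(2B))^{1/\delta}\ln\ln N$ for $\delta>1$. One estimator can attain the oracle risk with constant one, for every $g$ along a set of sample sizes of logarithmic density one, if and only if $\delta\ne1$. The risk of the best kernel estimator can be attained in the same sense, for every non-uniform $g$, if and only if $\delta>1$. For Gaussian errors on the real line, with a continuous choice of cut-off, the minimum has the largest possible order, $\ln N$.

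## 1. Introduction

We observe $n$ independent copies of
$$Z=X+\varepsilon \pmod{2\pi},\tag{1}$$
where $X$ has an unknown density $g$ and the independent error $\varepsilon$ has a known density $f_\varepsilon$. The errors are super smooth of order $\delta$. Wrapped Cauchy errors have $\delta=1$, and wrapped Gaussian errors have $\delta=2$. The usual estimator $\hat g_m$ truncates an empirical Fourier series at frequency $m$. Its smallest risk over $m$ is called the oracle risk.

We first recall what is known on the circle. Efromovich (1997) obtained sharp minimax results for densities of finite smoothness. Comte and Taupin (2003) selected $m$ by penalization, and Johannes and Schwarz (2013) extended this approach to an unknown error density. For $1/3<\delta\le1$, the penalty of Comte and Taupin exceeds the variance by a factor $m^{(3\delta-1)/2}$, and they ask whether this loss can be avoided. For $\delta>1$ they report no loss, and present this as an advantage of the circle over the line (compare Comte, Rozenholc and Taupin (2006)). However, their variance bound contains $\exp\{2B(m+1)^\delta\}$, and for $\delta>1$ it exceeds the true variance by an unbounded factor. Their inequality therefore does not give the oracle risk.

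More is known in Gaussian sequence models. For polynomially decreasing singular values, Cavalier, Golubev, Picard and Tsybakov (2002) prove asymptotically exact oracle inequalities. The bounds of Cavalier and Golubev (2006) and Golubev (2010) involve a penalized oracle. For exponentially decreasing singular values, Golubev's extra penalty dominates the variance, and a logarithmic loss is unavoidable (Tsybakov (2000), Golubev (2004)). Spokoiny and Willrich (2019) point out that the price actually paid depends on the signal.

These lower bounds choose an unfavourable signal for each noise level. They do not answer the following question. *When $g$ stays fixed and the sample grows, at how many sample sizes must the oracle risk be missed?*

For $\delta>1/2$ we answer this question with matching bounds, including the exact constant when $\delta>1$. Every estimator misses the oracle risk by an unbounded factor for some $g$. Yet, unless $\delta=1$, the loss can be confined to a set of sample sizes of logarithmic density zero. Outside this set even the leading constant is one. The size of the set is not monotone in $\delta$, and is largest for errors of Cauchy type. We also show that, measured in this way, the circle does have an advantage over the line for Gaussian errors. To our knowledge, these exceptional sets have not been studied in the published work on deconvolution.

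Our estimator is a "smallest accepted" rule, as in Lepski (1990), Birgé (2001) and Spokoiny and Willrich (2019). The lower bounds start from the two-point argument of Brown and Low (1996). The main work is to count, for a fixed density, the sample sizes at which a loss can occur. Only independent observations are treated.

Section 2 sets up the problem. The results are stated in Section 3 and proved in Section 4.

## 2. Description of the problem

### 2.1. Model and assumptions

Let $\|\cdot\|$ be the norm of $L^2([0,2\pi])$, let $\mathcal D$ be the set of square integrable densities on the circle, and write $u^*(j)=\int_0^{2\pi}e^{\mathrm ijx}u(x)\,dx$. We assume the following.

**A1.** The variables $X_i$ and $\varepsilon_i$ are all independent, with respective densities $g\in\mathcal D$ and $f_\varepsilon$.

**A2.** For some $A_0,A_1,B,\delta>0$ and $\gamma\in\mathbb R$,
$$A_0\,j^{-\gamma}e^{-Bj^\delta}\le|f_\varepsilon^*(j)|\le A_1\,j^{-\gamma}e^{-Bj^\delta},\qquad j\ge1.$$

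No smoothness of $g$ is required.

### 2.2. The projection estimators

Put $\theta_j=g^*(j)$ and
$$\hat\theta_j=\frac1{nf_\varepsilon^*(j)}\sum_{k=1}^ne^{\mathrm ijZ_k},\qquad \hat g_m(x)=\frac1{2\pi}\sum_{|j|\le m}\hat\theta_je^{-\mathrm ijx},\quad m\ge1.$$
We use the notation
$$s_j=|f^*_\varepsilon(j)|^{-2},\quad \Delta_m=\sum_{j=1}^ms_j,\quad w_m=\max_{1\le j\le m}s_j,\quad d_m=\frac{\Delta_m}{w_m},\quad b_m=\sum_{j>m}|\theta_j|^2.$$
Thus $d_m\ge1$ is the effective number of frequencies that contribute to the variance. Since $f_\varepsilon$ is a density, $\inf_{j\ge1}s_j>1$. From A2 and a comparison of sums with integrals,
$$w_m\asymp s_m,\qquad d_m\asymp m^{(1-\delta)_+},\qquad \ln\Delta_m\sim2Bm^\delta.\tag{2}$$

The estimator $\hat\theta_j$ is unbiased, with variance $v_j=(s_j-|\theta_j|^2)/n$. Hence
$$\pi n\,\mathbb E\|\hat g_m-g\|^2=nb_m+\sum_{j=1}^m(s_j-|\theta_j|^2)=(n+1)b_m+\Delta_m-b_0.\tag{3}$$
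The oracle risk is $R_n(g)=\min_{m\ge1}\mathbb E\|\hat g_m-g\|^2$. A minimizer $m>1$ satisfies $s_m\le(n+1)|\theta_m|^2\le n+1$. Every minimizer is therefore at most
$$m_n=\max\big(\{1\}\cup\{j:s_j\le n+1\}\big)\sim\Big(\frac{\ln n}{2B}\Big)^{1/\delta}.$$
Note that $\Delta_{m_n}\le n^2$ for large $n$.

### 2.3. The aim of the study

For a set $E$, let $\ell_N(E)$ be the sum of $1/n$ over the positive integers $n\le N$ in $E$. The logarithmic density of $E$ is the limit of $\ell_N(E)/\ln N$.

Given a sequence of estimators $\tilde g=(\tilde g_n)$ and $K>1$, define the exceptional set and its minimax size by
$$\mathcal E(\tilde g,g,K)=\{n:\mathbb E\|\tilde g_n-g\|^2>KR_n(g)\},\qquad M_N(K)=\inf_{\tilde g}\sup_{g\in\mathcal D}\ell_N\big(\mathcal E(\tilde g,g,K)\big).$$
The infimum is over all estimators. We shall compare $M_N(K)$ with the function $\psi$ of Table 1.

| Errors | $\psi(N)$ | Result for each $K>1$ |
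|---|---|---|
| $0<\delta<1/2$ | $1$ | $M_N(K)=O(\psi(N))$ |
| $\delta=1/2$ | $\ln\ln N$ | $M_N(K)=O(\psi(N))$ |
| $1/2<\delta\le1$ | $(\ln N)^{2-1/\delta}$ | $M_N(K)\asymp\psi(N)/K$ |
| $\delta>1$ | $(1-\frac1\delta)\big(\frac{\ln N}{2B}\big)^{1/\delta}\ln\ln N$ | $M_N(K)\sim\psi(N)$ |

*Table 1. Size of the exceptional set as $N\to\infty$.*

## 3. The results

Fix $\tau\in(0,1/4]$ and $\kappa\ge1$. For $1\le k<l$, put
$$Y(k,l)=n\sum_{k<j\le l}|\hat\theta_j|^2,\qquad T(k,l)=2(\Delta_l-\Delta_k)+\tau\Delta_l+\kappa w_l\ln\frac{e\Delta_l}{\Delta_k}.$$
Our estimator is
$$\tilde g_n=\hat g_{\hat m},\qquad \hat m=\min\{1\le k\le m_n:\ Y(k,l)\le T(k,l)\text{ for all }l\in(k,m_n]\}.\tag{4}$$
The logarithm in $T$ involves only the ratio of the two variances being compared. It is large only when the variance makes a large jump.

**Theorem 3.1.** *Assume A1–A2 and let $\eta>0$. There are $\tau,\kappa,C$, depending only on $f_\varepsilon$ and $\eta$, such that the estimator (4) satisfies the following for all $K\ge1+\eta$.*

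*1) If $\delta\le1$, then $\sup_{g\in\mathcal D}\ell_N(\mathcal E(\tilde g,g,K))\le C+C\psi(N)/K$ for all $N\ge3$.*

*2) If $\delta>1$, then $\sup_{g\in\mathcal D}\ell_N(\mathcal E(\tilde g,g,K))\le(1+o(1))\psi(N)$ as $N\to\infty$.*

**Theorem 3.2.** *Assume A1–A2 with $\delta>1/2$. Put $c_K=1$ if $\delta>1$ and $c_K=c/K$ otherwise, where $c>0$ is a suitable constant depending only on $f_\varepsilon$.*

*1) For every $K>1$, $\liminf_N M_N(K)/\psi(N)\ge c_K$.*

*2) For every sequence of estimators $\tilde g$, there is a single $g\in\mathcal D$ such that*
$$\limsup_{N\to\infty}\frac{\ell_N(\mathcal E(\tilde g,g,K))}{\psi(N)}\ge c_K\qquad\text{for all }K>1.$$

**Remark 3.1.** The proofs explain why $\delta=1$ is the worst case. A loss requires the variance to jump by a factor $e^\lambda$ with $\lambda\gtrsim d_m$. It then lasts for a logarithmic time of about $\ln(\lambda/d_m)$. Up to sample size $N$, the values of $\lambda$ add up to $O(\ln N)$. For $\delta<1$ few jumps are large enough, because $d_m\to\infty$. For $\delta>1$ there are few jumps, because only $m_N=o(\ln N)$ frequencies are available.

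**Remark 3.2.** By (3), $nR_n(g)$ is bounded away from zero. Theorem 3.2 thus excludes, for $\delta>1/2$, any inequality $\mathbb E\|\tilde g_n-g\|^2\le KR_n(g)+C/n$ valid for all $g$ and $n$, even with constants depending on $g$. For $\delta=1/2$ we prove the matching lower bound $M_N(K)\gtrsim\ln\ln N$ only when $B>18\sqrt K A_1/A_0$.

**Corollary 3.1.** *Under A1–A2, the following holds if and only if $\delta\ne1$. There is a sequence of estimators such that every $g\in\mathcal D$ admits a set $S_g$ of logarithmic density one with*
$$\limsup_{n\to\infty,\ n\in S_g}\frac{\mathbb E\|\tilde g_n-g\|^2}{R_n(g)}\le1.$$

A more demanding oracle multiplies each $\hat\theta_j$ by the best deterministic weight. This amounts to using the optimal kernel, as in Watson and Leadbetter (1963). Its risk is
$$W_n(g)=\frac1\pi\sum_{j\ge1}\frac{|\theta_j|^2v_j}{|\theta_j|^2+v_j}\le R_n(g),$$
which vanishes only for the uniform density.

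**Theorem 3.3.** *Assume A1–A2.*

*1) Let $\delta>1$. Let $\check g_n$ be obtained from $\hat g_{m_n}$ by deleting the frequencies $\pm j$, $j\ge1$, with $n|\hat\theta_j|^2\le s_j(\ln n)^2$. For every non-uniform $g\in\mathcal D$, there is a set $E$ with $\ell_N(E)=O(\psi(N))$ such that*
$$\mathbb E\|\check g_n-g\|^2\le(1+o(1))W_n(g)\qquad(n\to\infty,\ n\notin E).$$

*2) Let $\delta\le1$. For every sequence of estimators $\tilde g$, there is a non-uniform $g\in\mathcal D$ such that, for every $K>1$, the set $\{n:\mathbb E\|\tilde g_n-g\|^2>KW_n(g)\}$ has positive upper logarithmic density.*

Finally, consider independent observations $Z=X+\varepsilon$ on the real line, with $\varepsilon\sim\mathcal N(0,\sigma^2)$ independent of $X$. The projection estimators have Fourier transforms
$$\mathbf 1_{\{|t|\le\omega\}}\,e^{\sigma^2t^2/2}\,\frac1n\sum_{k=1}^ne^{\mathrm itZ_k}.$$
Define the oracle risk by taking the infimum over real $\omega\ge1$. Define $M_N^{\mathbb R}(K)$ as before, the supremum being over densities of norm at most one in $L^2(\mathbb R)$.

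**Theorem 3.4.** *There is $c=c(\sigma)>0$ such that, for each $K>1$ and all large $N$, $M_N^{\mathbb R}(K)\ge c(\ln N)/K$.*

**Remark 3.3.** For the same errors wrapped around the circle, Theorems 3.1 and 3.2 give
$$M_N(K)\sim\frac1{2\sigma}\sqrt{\ln N}\,\ln\ln N.$$
The difference comes from the spacing of the integer frequencies. This is a comparison of worst cases: the density used in Theorem 3.4 depends on $N$.

## 4. Proofs

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $f_\varepsilon$, which may change from line to line. The density of $Z$ is denoted by $h$.

### 4.1. Proof of Theorem 3.1: the upper bound

We use Theorem 1.4 of Talagrand (1996). Let $S=\sup_{u\in\mathcal F}\sum_ku(Z_k)$, where the $Z_k$ are independent and $\mathcal F$ is a countable class of real functions. If $\sup_{\mathcal F}\|u\|_\infty\le U$ and $\mathbb E\sup_{\mathcal F}\sum_ku^2(Z_k)\le V$, then, for a universal $C_0$,
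$$\mathbb P(|S-\mathbb ES|\ge t)\le C_0\exp\Big\{-\frac t{C_0U}\ln\Big(1+\frac{tU}V\Big)\Big\}.$$

**Lemma 4.1.** *Let $0\le a_j\le1/s_j$ for $1\le j\le m_n$. Let $Q$ be either $n\sum a_j|\hat\theta_j|^2$ or $n\sum a_j|\hat\theta_j-\theta_j|^2$. For $n\ge C$ and $x>0$,*
$$\operatorname{Var}Q\le C(1+\mathbb EQ),\qquad \mathbb P(|Q-\mathbb EQ|\ge x)\le C\exp\Big(-\frac{cx^2}{\mathbb EQ+x}\Big)+Ce^{-c\sqrt n}.$$

*Proof.* Let $e_j(z)=e^{\mathrm ijz}$ in the first case and $e_j(z)=e^{\mathrm ijz}-h^*(j)$ in the second. Then $S=\sqrt Q$ is the supremum associated with the functions
$$u=n^{-1/2}\operatorname{Re}\sum_jt_j\sqrt{a_js_j}\,e_j,$$
where $t$ ranges over a countable dense subset of the unit ball of $\mathbb C^{m_n}$. We may take $U=2\sqrt{m_n/n}$.

Each $u$ equals $n^{-1/2}\operatorname{Re}P$, where $P(z)=\sum_{j=0}^{m_n}p_je^{\mathrm ijz}$ and $\sum|p_j|^2\le C$, because $|h^*|\le|f_\varepsilon^*|$. With $\hat h_j=n^{-1}\sum_ke^{\mathrm ijZ_k}$,
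$$\sum_ku^2(Z_k)\le\sum_{j,j'}p_j\bar p_{j'}\hat h_{j-j'}\le C\sum_{|j|\le m_n}|\hat h_j|.$$
Since $\mathbb E|\hat h_j|\le|f_\varepsilon^*(j)|+n^{-1/2}$, we may take $V=C$. Talagrand's inequality now gives $\mathbb P(|S-\mathbb ES|\ge t)\le Ce^{-ct^2}$ for $t\le n^{1/4}$.

As $0\le S\le2n$, it follows that $\mathbb E(S-\mathbb ES)^4\le C$, and so $0\le\sqrt{\mathbb EQ}-\mathbb ES\le C$. Thus $\zeta=S-\sqrt{\mathbb EQ}$ satisfies
$$\mathbb E\zeta^4\le C,\qquad \mathbb P(|\zeta|\ge t)\le Ce^{-ct^2}+Ce^{-c\sqrt n}\quad(t>0).$$
The identity $Q-\mathbb EQ=\zeta^2+2\zeta\sqrt{\mathbb EQ}$ gives the variance bound. It also shows that $|Q-\mathbb EQ|\ge x$ implies $|\zeta|\ge x/(2\sqrt{\mathbb EQ+x})$. ∎

Let $m$ minimize (3), and put
$$r=nb_m+\Delta_m,\qquad L(k)=\pi n\|\hat g_k-g\|^2,\qquad \Xi(k,l)=n\sum_{k<j\le l}|\hat\theta_j-\theta_j|^2.$$
Since $\inf s_j>1$, we have $\mathbb EL(m)\ge c_0r$ for some $c_0=c_0(f_\varepsilon)>0$. Also,
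$$L(k)-L(l)=n(b_k-b_l)-\Xi(k,l),\qquad k<l.\tag{5}$$
Take $\tau=\min(1/4,c_0\eta/10)$. We shall choose large constants $\kappa,H,D,n_0$, in this order and independently of $g$. Assume $n\ge n_0$.

**Step 1: the event $\hat m>m$.** On this event every $k\in[m,\hat m)$ is rejected in (4). Hence there is a chain $m=x_0<x_1<\dots<x_t\le m_n$ with $x_t\ge\hat m$ and
$$Y(x_{i-1},x_i)>T(x_{i-1},x_i),\qquad 1\le i\le t.\tag{6}$$

Fix a chain. Set $a_j=1/w_{x_i}$ on $(x_{i-1},x_i]$ and $a_j=0$ elsewhere, and let $Q=n\sum a_j|\hat\theta_j|^2$. The optimality of $m$ gives $\sum_{m<j\le l}(n|\theta_j|^2-s_j)\le0$ for all $l>m$. The weights are nonincreasing for $j>m$, so summation by parts yields $\mathbb EQ\le2\sum a_js_j$. Therefore (6) implies
$$Q-\mathbb EQ\ge x:=\sum_{i=1}^t\Big[\tau d_{x_i}+\kappa\ln\frac{e\Delta_{x_i}}{\Delta_{x_{i-1}}}\Big].$$
Moreover $\mathbb EQ\le2x/\tau$. By Lemma 4.1, (6) has probability at most $Ce^{-c\tau x}+Ce^{-c\sqrt n}$.

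The same lemma gives $\mathbb E\,\Xi(m,x_t)^2\le C\Delta_{x_t}^2$. Apply the Cauchy–Schwarz inequality and sum over the chains, of which there are at most $2^{m_n}$:
$$\mathbb E\big[\Xi(m,\hat m)\mathbf 1_{\{\hat m>m\}}\big]\le C\Delta_m\sum_{\text{chains}}\prod_ip(x_{i-1},x_i)+C2^{m_n}n^2e^{-c\sqrt n},$$
where
$$p(k,l)=\frac{\Delta_l}{\Delta_k}\,e^{-c\tau^2d_l}\Big(\frac{e\Delta_l}{\Delta_k}\Big)^{-c\tau\kappa}.$$
By (2), $e^{-c\tau^2d_l}\le C\tau^{-2}s_l/\Delta_l$. Furthermore $\sum_{l>k}s_l/\Delta_l^2\le1/\Delta_k$. Hence, when $c\tau\kappa\ge2$,
$$\sum_{l>k}p(k,l)\le q:=C\tau^{-2}e^{-c\tau\kappa}.$$
The sum over chains is at most $\sum_{t\ge1}q^t$. Taking $\kappa$ and $n_0$ large and using (5), we obtain
$$\mathbb E\big[(L(\hat m)-L(m))\mathbf 1_{\{\hat m>m\}}\big]\le\tau r.\tag{7}$$

**Step 2: levels of the bias.** If $b_1=0$, then $m=1$, and by (7) no $n\ge n_0$ is exceptional. Otherwise define, for $i\ge0$,
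$$\beta_i=(1-\tau)^ib_1,\quad k_i=\min\{k\ge1:b_k\le\beta_i\},\quad l_i=k_{i+2},\quad \lambda_i=\ln(\Delta_{l_i}/\Delta_{k_i}).$$
A *level* is a nonempty set of integers $I_i=[k_i,k_{i+1})$. These objects depend on $g$ but not on $n$. Every $k<m$ has $b_k>0$ and so belongs to a level. We divide the levels that meet $[1,m)$ into three types.

*(a) Levels with $l_i>m$ or $n\beta_i\le\tau r$.* If $l_i>m$, then $b_m>(1-\tau)^2\beta_i$, so $b_k-b_m\le4\tau b_m$ on $I_i$. In either case, (5) gives $L(k)-L(m)\le4\tau r$ for $k\in I_i$ with $k<m$.

*(b) Other levels with $n\beta_i\ge H\Delta_{l_i}(1+\lambda_i/d_{l_i})$.* Both $Y(k,l)$ and $T(k,l)$ are nonincreasing in $k$. Thus $\hat m\in I_i$ implies
$$Y(k_{i+1}-1,l_i)\le T(k_i,l_i)\le(\kappa+3)n\beta_i/H.$$
The expectation of the left side is at least $n(\beta_{i+1}-\beta_{i+2})\ge\tau n\beta_i/2$. For $H\ge4(\kappa+3)/\tau$, Lemma 4.1 gives
$$\mathbb P(\hat m\in I_i)\le C\exp(-c\tau n\beta_i/w_{l_i})+Ce^{-c\sqrt n}.$$
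Put $z_i=n\beta_i/r$. Then $n\beta_i/w_{l_i}\ge\max(H,z_i)$, and $L(k)-L(m)\le\min(rz_i,nm_n)$ on $I_i$. These levels therefore contribute at most
$$Cre^{-c\tau H}\sum_iz_ie^{-c\tau z_i}+Cnm_n^2e^{-c\sqrt n}$$
to $\mathbb E[L(\hat m)-L(m)]$. The $z_i$ lie in a geometric progression of ratio $1-\tau$, so the sum is at most $C\tau^{-2}$. For $H$ and $n_0$ large, the contribution is at most $\tau r$.

*(c) The remaining levels, called undecided at $n$.* They satisfy
$$l_i\le m,\qquad \tau r<n\beta_i<H\Delta_{l_i}(1+\lambda_i/d_{l_i}).\tag{8}$$

With the convention that an empty maximum is zero, we have proved
$$\mathbb EL(\hat m)\le\mathbb EL(m)+6\tau r+\max_{i\text{ undecided}}n\beta_i.\tag{9}$$

**Step 3: only steep levels cause a loss.** Call a level *steep* if $1+\lambda_i\ge d_{l_i}/D$. We claim that, if no undecided level is steep, then
$$\mathbb EL(\hat m)\le\mathbb EL(m)+10\tau r\le(1+\eta)\mathbb EL(m).\tag{10}$$

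Let $I$ be the union of the undecided levels, which we may assume nonempty. For each of them, (8) and (2) give
$$n\beta_i\le2H\Delta_m,\qquad \Delta_m\le2H\Delta_{l_i}/\tau,\qquad d_m\ge c\,d_{l_i}\ge cD(1+\lambda_i).$$
For $D$ large and $k\in I_i$, it follows that
$$\ln(e\Delta_m/\Delta_k)\le1+\lambda_i+\ln(2H/\tau)\le\tau d_m/\kappa.$$
Hence $T(k,m)\le2(\Delta_m-\Delta_k)+2\tau\Delta_m$ on $I$.

Let $F_k=Y(k,m)+\Xi(k,m)$, so that $\mathbb EF_k=(n-2)(b_k-b_m)+2(\Delta_m-\Delta_k)$. On the event $\hat m=k\in I$, add the nonnegative quantity $T(k,m)-Y(k,m)$ to the right side of (5). Since $b_k-b_m\le2H\Delta_m/n$, we get, for $n_0$ large,
$$L(k)-L(m)\le\mathbb EF_k-F_k+2(b_k-b_m)+2\tau\Delta_m\le\mathbb EF_k-F_k+3\tau\Delta_m.$$

For $k\in I$ we have $0\le\mathbb EF_k\le4H\Delta_m$. Lemma 4.1, with weights $1/w_m$, gives
$$\operatorname{Var}F_k\le CH\Delta_m^2/d_m\le CH\Delta_m^2/D.$$
Split $I$ into at most $J$ classes, within each of which $\mathbb EF_k$ varies by at most $4H\Delta_m/J$. As $F_k$ is nonincreasing in $k$, it is bounded below in each class by its value at the largest index. Therefore
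$$\mathbb E\max_{k\in I}(\mathbb EF_k-F_k)_+\le\Delta_m\big(4H/J+CJ\sqrt{H/D}\big)\le\tau\Delta_m,$$
on taking $J=\lceil8H/\tau\rceil$ and then $D$ large. The undecided levels contribute at most $4\tau r$, which proves (10).

**Step 4: counting the exceptional sample sizes.** In this step constants may also depend on $\eta$. Let $n\in[n_0,N]$ be exceptional, with $K\ge1+\eta$.

By (10), some steep level is undecided, and it satisfies $n\beta_i>\tau\Delta_{l_i}$. If $K$ exceeds a suitable constant, (9) also provides an undecided level with $n\beta_i\ge c_0Kr/2$. By (8), that level has $\lambda_i\ge d_{l_i}$, so it is steep too. Thus, for every $K\ge1+\eta$, there is a steep level with $l_i\le m_N$ and
$$cK\,\frac{\Delta_{l_i}}{\beta_i}\le n\le H\Big(1+\frac{\lambda_i}{d_{l_i}}\Big)\frac{\Delta_{l_i}}{\beta_i}.$$

The endpoints of this interval do not depend on $n$. For $0<a\le b$ we have $\ell_N([a,b])\le\ln(eb/a)$. For a steep level, $1+\lambda_i/d_{l_i}\le(D+1)(1+\lambda_i)/d_{l_i}$. Consequently, for some $C_1\ge1$,
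$$\ell_N(\mathcal E(\tilde g,g,K))\le C+\sum_{\text{levels with }l_i\le m_N}\ln_+\frac{C_1(1+\lambda_i)}{Kd_{l_i}}.\tag{11}$$

We use two facts to bound this sum. First, distinct levels have distinct $k_i$, so at most $l$ levels satisfy $l_i\le l$. Second, the intervals $(\ln\Delta_{k_i},\ln\Delta_{l_i}]$ lie in $[0,2\ln N]$ and cover each point at most twice. In particular $\sum\lambda_i\le4\ln N$.

*1) Case $\delta>1$.* By concavity, the sum in (11) is at most
$$m_N\ln\big(C_1(1+4\ln N/m_N)\big)\sim\psi(N).$$

*2) Case $\delta=1$.* Since $\ln_+x\le x$, the sum is at most $C_1(m_N+4\ln N)/K\le C(\ln N)/K$.

*3) Case $\delta<1$.* The levels with $d_{l_i}\le2C_1$ have bounded $l_i$ and contribute $O(1)$. Any other term vanishes unless $\lambda_i\ge1$, and is therefore at most $2C_1\lambda_i/(Kd_{l_i})$. By (2), $d_l\ge c(1+\ln\Delta_l)^{1/\delta-1}$. These terms add up to at most
$$\frac CK\int_0^{2\ln N}(1+x)^{1-1/\delta}\,dx\le\frac{C\psi(N)}K.\qquad∎$$

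### 4.2. Proof of Theorem 3.2: the lower bound

The following form of the inequality of Brown and Low (1996) holds on the circle and on the line.

**Lemma 4.2.** *Let $g_0\ne g_1$ have observation densities $h_0,h_1$. Put $\rho=\|g_1-g_0\|^2$, and suppose that $\chi^2=\int(h_1-h_0)^2/h_0<\infty$. Every estimator satisfies*
$$\mathbb E_1\|\tilde g_n-g_1\|^2>\rho/9\qquad\text{or}\qquad\mathbb E_0\|\tilde g_n-g_0\|^2>\rho e^{-n\chi^2}/9.$$

*Proof.* Otherwise the triangle and Cauchy–Schwarz inequalities would give
$$\sqrt\rho\le\mathbb E_1\|\tilde g_n-g_1\|+(1+\chi^2)^{n/2}\big(\mathbb E_0\|\tilde g_n-g_0\|^2\big)^{1/2}\le\tfrac23\sqrt\rho.\qquad∎$$

**Windows of sample sizes.** Let $\mathcal G=\{g\in\mathcal D:g\ge1/(4\pi)\}$. Suppose that $g_0,g_1\in\mathcal G$ differ only at the frequencies $\pm j$, with $g_0^*(j)=0$ and $g_1^*(j)=\theta>0$. Suppose also that their coefficients vanish strictly between $j'$ and $j$, where $1\le j'<j$, and that for some $\Lambda>0$,
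$$\Delta_{j'}\le e^{-5\Lambda}\Delta_j,\qquad b_j\le e^{-5\Lambda}\theta^2.\tag{12}$$
We claim that every $n$ in the *window*
$$18K\Delta_j\le n\theta^2\le\Lambda s_j\tag{13}$$
is exceptional for $g_0$ or for $g_1$.

Indeed, (13) forces $\Lambda\ge18K$. We have $\rho=\theta^2/\pi$, and $h_0\ge1/(4\pi)$ gives $n\chi^2\le4n\theta^2/s_j\le4\Lambda$. Moreover,
$$\pi R_n(g_1)\le\frac{\Delta_j}n+b_j\le\frac{\theta^2}{9K},\qquad \pi R_n(g_0)\le\frac{\Delta_{j'}}n+b_j\le2e^{-5\Lambda}\theta^2\le\frac{e^{-4\Lambda}\theta^2}{9K}.$$
The claim follows from Lemma 4.2.

**A random density.** Let $g^\circ$ be a trigonometric polynomial which is a density, with $\min g^\circ>1/(4\pi)$. For increasing frequencies $j_i$, set
$$g(x)=g^\circ(x)+\frac1\pi\sum_{i\ge i_0}\vartheta_i\cos(j_ix),$$
where the $\vartheta_i$ are independent and uniform on $\{0,\theta_{i,1},\dots,\theta_{i,p}\}$. The amplitudes chosen below are summable. For $i_0$ large, $j_{i_0-1}$ exceeds the degree of $g^\circ$, and all realizations belong to $\mathcal G$ and are as close to $g^\circ$ as we wish.

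Suppose that (12) holds for all realizations, with $(j',j,\theta,\Lambda)=(j_{i-1},j_i,\theta_{i,q},\Lambda_i)$. Let $\mathcal J$ be the union of the corresponding windows. By conditioning on all but one of the $\vartheta_i$, we see that each $n\in\mathcal J$ is exceptional with probability at least $1/(p+1)$. Hence, for every $\tilde g$ and $N$, some realization satisfies
$$\ell_N(\mathcal E(\tilde g,g,K))\ge\ell_N(\mathcal J)/(p+1).\tag{14}$$

*1) Case $\delta>1$.* Fix $\nu\in(1,\delta)$ and $p\ge1$. Take
$$j_i=i,\qquad \Lambda_i=i^{\nu-1},\qquad \theta_{i,q}^2=e^{-6i^\nu}\Lambda_i^{-q}.$$
We have $\Delta_{i-1}/\Delta_i\le Ce^{-ci^{\delta-1}}$ and $b_i\le2e^{-6i^\nu-6\Lambda_i}$, so (12) holds for large $i$. The windows are
$$s_ie^{6i^\nu}\Lambda_i^q\cdot[\,18K\Delta_i/s_i,\ \Lambda_i\,],\qquad1\le q\le p.$$
For large $i$ they are pairwise disjoint. Since $\Delta_i/s_i$ is bounded, the sum of $1/n$ over each is asymptotic to $(\nu-1)\ln i$. On these windows $\ln n\sim2Bi^\delta$. Therefore
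$$\frac{\ell_N(\mathcal J)}{p+1}\sim\frac p{p+1}(\nu-1)\,m_N\ln m_N\sim\frac p{p+1}\,\frac{\nu-1}{\delta-1}\,\psi(N).$$
Letting $p\to\infty$ and $\nu\uparrow\delta$ proves assertion 1) in this case.

*2) Case $1/2\le\delta\le1$.* Take $p=1$, $\Lambda_i=54K\Delta_{j_i}/s_{j_i}$ and $\theta_{i,1}^2=1/\Delta_{j_i}$. Suppose that, for large $i$,
$$\ln(\Delta_{j_i}/\Delta_{j_{i-1}})\ge6\max(\Lambda_{i-1},\Lambda_i).\tag{15}$$
Then $b_{j_i}\le2/\Delta_{j_{i+1}}$, and (12) holds. The windows are the disjoint intervals $[18K\Delta_{j_i}^2,54K\Delta_{j_i}^2]$. For large $i$, the sum of $1/n$ over each is at least one.

For $\delta>1/2$, choose $j_i=\lceil(Gi)^{1/(2\delta-1)}\rceil$ with $G\ge2$. By A2 and (2), for large $i$ the left side of (15) is at least $cGj_i^{1-\delta}-C$, and the right side is at most $CKj_i^{1-\delta}$. So (15) holds when $G$ is a large constant multiple of $K$. The number of windows in $[1,N]$ is asymptotic to $G^{-1}(\ln N/(4B))^{2-1/\delta}$. With (14), this proves assertion 1).

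For $\delta=1/2$, choose $j_i=4^i$. The left side of (15) is asymptotic to $B2^i$, whereas $\Delta_{j_i}/s_{j_i}\le(1+o(1))(A_1/A_0)^22^i/B$. Thus (15) holds if $B^2>324K(A_1/A_0)^2$. The number of windows in $[1,N]$ is then of order $\ln\ln N$, as claimed in Remark 3.2.

**A single density.** The set $\mathcal G$ is closed in $L^2$. Convergence of $g$ in $L^2$ implies uniform convergence of $h$. By Fatou's lemma, the risk of $\tilde g_n$ is therefore lower semicontinuous in $g$. The oracle risk is an infimum of continuous functions, hence upper semicontinuous. It follows that
$$\{g\in\mathcal G:\ \ell_N(\mathcal E(\tilde g,g,K))>t\,\psi(N)\text{ for some }N\ge N_1\}$$
is open in $\mathcal G$.

The polynomials $g^\circ$ are dense in $\mathcal G$, as one sees by mixing Fejér means with the uniform density. The asymptotic constants above do not depend on $g^\circ$ or $i_0$. Hence the displayed set is dense whenever $t<c_K$. By Baire's theorem, its intersection over integers $K\ge2$, $N_1\ge3$ and rational $t<c_K$ is a dense $G_\delta$ set. For real $K>1$, use $\lceil K\rceil$ and, when $\delta\le1$, halve $c$. This proves assertion 2). ∎

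### 4.3. Proof of Corollary 3.1

For $\delta=1$, assertion 2) of Theorem 3.2 excludes such estimators.

For $\delta\ne1$ we have $\psi(N)=o(\ln N)$. Let $\tilde g^{(p)}$ be the estimator of Theorem 3.1 with $\eta=1/p$, and put $E_p=\mathcal E(\tilde g^{(p)},g,1+1/p)$. Choose increasing integers $N_p$ such that $\ell_N(E_p)\le2^{-p}\ln N$ for all $g$ and all $N\ge N_p$. Use $\tilde g^{(p)}_n$ when $N_p\le n<N_{p+1}$.

Let $S_g$ be the complement of $E=\bigcup_p(E_p\cap[N_p,N_{p+1}))$. The required bound holds along $S_g$. By dominated convergence,
$$\frac{\ell_N(E)}{\ln N}\le\sum_p\mathbf 1_{\{N\ge N_p\}}\frac{\ell_N(E_p)}{\ln N}\longrightarrow0.\qquad∎$$

### 4.4. Proof of Theorem 3.3: the best kernel

*1) Case $\delta>1$.* Put $z_j=n|\theta_j|^2/s_j$. Let $E$ be the set of $n\ge3$ for which some $z_j$ lies in $[1/\ln n,(\ln n)^3]$. For $n\le N$, such a frequency satisfies $s_j\le N\ln N$. There are $O((\ln N)^{1/\delta})$ of these frequencies, and each contributes at most $1+4\ln\ln N$ to $\ell_N(E)$. Thus $\ell_N(E)=O(\psi(N))$.

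For $n\notin E$, let $\mathcal A=\{j:z_j>(\ln n)^3\}\subset[1,m_n]$. Since $v_j\asymp s_j/n$,
$$\pi W_n(g)\sim\sum_{j\in\mathcal A}v_j+\sum_{j\ge1,\ j\notin\mathcal A}|\theta_j|^2.$$
The right side is $\pi$ times the risk of the estimator that keeps exactly the positive frequencies in $\mathcal A$. For large $n$, $\check g_n$ equals this estimator whenever
$$n|\hat\theta_j-\theta_j|^2\le s_j(\ln n)^2/4\qquad\text{for all }1\le j\le m_n.$$
By Lemma 4.1, this event fails with probability $o(n^{-3})$. The loss of $\check g_n$ is always at most $C(n^2+\|g\|^2)$, so the failure contributes $o(1/n)$. This is negligible, because $\liminf nW_n(g)>0$ for non-uniform $g$.

*2) Case $\delta\le1$.* The ratios $s_{j+1}/s_j$ are bounded and $s_j\to\infty$. We can therefore choose increasing frequencies with
$$e^{650K}\le s_{j_i}/s_{j_{i-1}}\le Ce^{650K}.$$
Let $\Delta'_j$ be the sum of $s_k$ over those $1\le k\le j$ which are either at most the degree of $g^\circ$ or among the $j_i$. Every realization of the random density of Section 4.2 satisfies $\pi W_n(g)\le\Delta'_j/n+b_j$, since the other frequencies can be given weight zero.

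The argument leading to (14) thus applies with $W_n$ and $\Delta'$ in place of $R_n$ and $\Delta$. Choose $p$, $\Lambda_i$ and $\theta_{i,1}$ as in Case 2) of that section, using $\Delta'$. For large $i$ we have $s_{j_i}\le\Delta'_{j_i}\le2s_{j_i}$. Hence $\Lambda_i\le108K$, and (15) holds. For large $N$ there are at least $c(\ln N)/K$ windows in $[1,N]$.

Finally, $W_n$ is the infimum of the risks over finitely supported weights, and so is upper semicontinuous. The Baire argument gives a dense subset of $\mathcal G$ with the required property. This subset contains a non-uniform density. ∎

### 4.5. Proof of Theorem 3.4: the real line

Here constants depend only on $\sigma$. Let $\varphi$ be the density proportional to
$$\frac{\sin^2(x/2)}{x^2}+\frac{\cos^2(x/2)}{(x-\pi)^2}.$$
It is entire, and its Fourier transform is supported in $[-1,1]$. For real $x$ we have $\varphi(x)\asymp(1+x^2)^{-1}$, and $|\varphi(x+\mathrm iy)|\le C\varphi(x)$ when $|y|\le2\sigma^2$.

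Put $M^2=\ln N/(7\sigma^2)$, $u(x)=\varphi(x/M)/M$ and $a=\|u\|^2\asymp1/M$. Let $G\ge\max(3,2/\sigma^2)$. For $0\le i\le I=\lfloor M^2/G\rfloor$, define
$$t_i=M+iG/M\in[M,2M],\qquad s_i=e^{\sigma^2t_i^2},\qquad \theta_i=e^{-\sigma^2Gi}.$$
Consider
$$g(x)=u(x)\Big(1+2\sum_{i=1}^I\vartheta_i\cos(t_ix)\Big),$$
with $\vartheta_i$ independent and uniform on $\{0,\theta_i\}$. We have $u/2\le g\le3u/2$. For large $N$, the terms have disjoint spectra, contained in $[-1/M,1/M]$ and in the sets $\pm t_i+[-1/M,1/M]$. So $g$ is a density, and $\|g\|\le1$.

Let $g_0,g_1$ be two realizations that differ only in $\vartheta_i$, equal to $0$ and $\theta_i$ respectively. Then $\rho=2a\theta_i^2$. A shift of the contour of integration gives
$$\mathbb E\big[u(x-\varepsilon)e^{\mathrm it(x-\varepsilon)}\big]=e^{\mathrm itx-\sigma^2t^2/2}\,\mathbb E\,u(x-\varepsilon+\mathrm i\sigma^2t).$$
Hence $|h_1-h_0|\le C\theta_is_i^{-1/2}(u*f_\varepsilon)$. Since $h_0\ge(u*f_\varepsilon)/2$, we obtain $\chi^2\le C\theta_i^2/s_i$.

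At the cut-off $\omega_i=t_i+1/M$, the integrated variance is at most
$$\frac1{\pi n}\int_0^{\omega_i}e^{\sigma^2t^2}dt\le\frac{e^{\sigma^2\omega_i^2}}{\pi n\sigma^2\omega_i}\le\frac{C_2as_i}n.$$
Consider the window $9C_2K\le n\theta_i^2/s_i\le27C_2K$. Use the cut-off $\omega_i$ for $g_1$ and $\omega_{i-1}$ for $g_0$. Both squared biases are at most $2\rho e^{-2\sigma^2G}$, and $s_{i-1}\le e^{-2\sigma^2G}s_i$. In this window, therefore,
$$R_n(g_1)\le\rho\Big(\frac1{18K}+2e^{-2\sigma^2G}\Big),\qquad R_n(g_0)\le3\rho e^{-2\sigma^2G},\qquad n\chi^2\le CK.$$
Take $G$ to be a large constant multiple of $K$. By Lemma 4.2, each $n$ in the window is exceptional for $g_0$ or for $g_1$.

The $I$ windows are disjoint. For large $N$ they lie below $27C_2Ke^{6\sigma^2M^2}\le N$, and the sum of $1/n$ over each is at least one. Averaging over the $\vartheta_i$ gives $M_N^{\mathbb R}(K)\ge I/2\ge c(\ln N)/K$. ∎
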